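# GLOBAL CONVERGENCE OF NEURAL POLICY GRADIENT IN THE LQR AND IN CONVEX CONTROL

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper proves that ordinary policy gradient descent on a wide neural network finds the globally optimal controller of a linear system, in any dimension. The system matrices carry Gaussian noise, which may be arbitrarily small. The cost is that of the Linear-Quadratic Regulator (LQR), or a convex cost with the same scaling. In the infinite-width limit, convergence holds from *every* Lipschitz initial policy of finite cost, with a fixed discount factor, a constant step-size and no regularization. The result covers GELU and error-function networks of any depth. We also give an example showing that gradient domination, the usual tool for such results, is false in this setting.

**Notation.** We write $|\cdot|$ for the euclidean norm, $S$ for the unit sphere of $\mathbb R^n$ ($n\ge2$), $|S|$ for its area and $d\omega$ for its uniform probability measure. The inner product and norm of $L^2=L^2(S;\mathbb R^m)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$; the latter also denotes operator norms. The Sobolev space $H^1\subset L^2$ contains all Lipschitz maps. The letter $M$ stands for a positive constant that may change from line to line.

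### 1.1. Preliminaries and Background.

#### 1.1.1. *The Control Problem.*

Write $z_t=(x_t,u_t)\in\mathbb R^n\times\mathbb R^m$ for the state and the action. Given $\gamma\in(0,1]$, we study the problem

$$\begin{aligned}\text{minimize}\quad&\mathbb E\sum_{t=0}^\infty\gamma^tc(z_t)\\ \text{with}\quad&x_{t+1}=A_tx_t+B_tu_t=\Xi_tz_t,\qquad x_0\sim N(0,I).\end{aligned}$$

Two assumptions hold throughout.

1. The matrices $\Xi_t=[A_t\ B_t]$ are i.i.d. and independent of $x_0$. Their entries are jointly Gaussian, with mean $[A\ B]$ and nonsingular covariance.
2. The cost $c$ is convex, has a Lipschitz gradient, is positive away from $0$, and satisfies $c(rz)=r^2c(z)$ for $r\ge0$.

The choice $c=x^\intercal Qx+u^\intercal Ru$ with $Q,R\succ0$ gives the LQR with multiplicative noise [13]. Corollary 4 shows that a suitable noise leaves the optimal gain of the noiseless LQR exactly unchanged. One-sided penalties such as $\max(0,x_1-u_1)^2$ may be added to $c$, and the optimal policy is then nonlinear in general.

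#### 1.1.2. *Nonlinear Policies.*

To each $f\in L^2$ we associate the policy

$$\pi_f(x)=|x|\,f(x/|x|).$$

For $n=1$ this would be the two-gain piecewise-linear class of Agazzi and Chen [1]. For $n\geq2$ the class is infinite-dimensional, and it contains every ReLU network without biases.

Let $C(f)=C_\gamma(f)\in(0,\infty]$ be the cost of $\pi_f$, and let $C^*=C_\gamma^*=\inf_fC(f)$. This is also the optimal cost among all nonanticipating controls. Indeed, a measurable minimizer in the Bellman equation is optimal [4, Chapter 9], and by scaling it can be chosen positively homogeneous.

#### 1.1.3. *Policy Gradient Methods.*

Let $f=f_\vartheta$ be a network with Jacobian $J=\partial f_\vartheta/\partial\vartheta$. To first order, a gradient step of size $\alpha$ on the weights changes $f$ by $-\alpha JJ^*\nabla C(f)$, where $\nabla C$ is the gradient in $L^2$. As the width grows, $JJ^*$ converges to the integral operator $\Theta$ of the neural tangent kernel $\Theta(\omega\cdot\omega')$ [15]. Policy gradient at infinite width is therefore the iteration

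$$f_{k+1}=f_k-\alpha\,\Theta\nabla C(f_k).\tag{1.1}$$

The operator $\Theta$ acts on spherical harmonics of degree $j$ as multiplication by a number $\lambda_j$.

**Definition 1.** The kernel is *admissible* if, for some $M$ and all $j\ge0$,

$$0<\lambda_j\le Me^{-j/M},\qquad M^{-1}\le\lambda_{j+1}/\lambda_j\le M.$$

We set $\|h\|_\Theta^2=\sum_j\|h_j\|^2/\lambda_j$, where $h_j$ is the component of $h$ of degree $j$.

### 1.2. Related Works.

For linear policies, global convergence was proved by Fazel et al. [12] and extended to multiplicative noise in [13]. Agazzi and Chen [1] removed the need for a stabilizing initial gain by raising the discount factor in stages; see also [17]. They posed the extension to nonlinear policies in higher dimensions, with a guarantee for a ReLU network as the eventual goal.

Their sequel [9] treats linear combinations of finitely many Lipschitz features whose span contains the optimal gains. It exhibits a spurious local minimum at fixed discount, and obtains convergence by changing the discount so slowly that the iterates stay near an optimum. Neural networks, including the kernel regime, are left open there. Rodriguez-Gil and Uribe [19, 20] prove convergence for ReLU networks when the state is scalar, where the policy reduces to two gains. The analysis of nonlinear policies in [14] takes place in a region of strong convexity around the optimum.

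Bhandari and Russo [5] give a general criterion for global optimality. It requires that the one-step policy improvement problem have no suboptimal stationary points, which fails here (Section 4). Results for softmax policies [22, 2, 10] use the linearity of the expected advantage in the action distribution, which deterministic policies lack. In continuous time, [18] observes that the plain gradient can destroy the regularity of a feedback policy, and analyzes a modified direction.

We borrow several classical ideas. Lemma 1 is a form of the deterministic policy gradient theorem [21]. Lemma 2 adapts the convexity proof of the sufficient maximum principle [16], and the directions it produces are the inner variations of the calculus of variations. The proof of Theorem 2 is in the spirit of Cerami's weighted Palais–Smale condition [8] and of the logarithmic estimate of Brezis and Gallouët [7]. The passage to finite width is the lazy training argument of [15, 11].

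### 1.3. Contributions.

The main difficulty is that the policy can become steeper and steeper during training. It could then approach a discontinuous policy, and such a policy can be stationary without being optimal. We do not bound the steepness. We show instead that, for an admissible kernel, a descent direction remains available whose norm exceeds the distance travelled by only a logarithmic factor. That is just enough to force convergence.

- (*Global Convergence*) For an admissible kernel, (1.1) converges to the optimal cost from every $f_0\in H^1$ of finite cost (Theorem 2). No realizability assumption is made, and no regularity bound on the iterates is assumed.
- (*The LQR*) For quadratic costs, the policy converges to the Riccati gain. If $\|f_0\|_\Theta<\infty$, it converges with all its derivatives and the cost gap is $o(1/k)$ (Theorem 3).
- (*Neural Networks*) GELU and error-function networks of every depth have admissible kernels. A sufficiently wide one-hidden-layer network, with all weights trained, reaches any prescribed accuracy (Theorem 5).
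- (*Counterexample*) There are discontinuous stationary policies whose cost is an arbitrarily large multiple of the optimum (Theorem 6).

To our knowledge, these are the first global guarantees for unmodified policy gradient with nonlinear network controllers in an LQR of dimension greater than one.

Section 2 analyzes (1.1), Section 3 treats networks, Section 4 contains the counterexample, and Section 5 discusses what remains open.

## 2. CONVERGENCE OF POLICY GRADIENT METHODS WITH NONLINEAR POLICIES

### 2.1. Landscape Lemmas.

For $z\ne0$, the vector $\Xi z$ is a nondegenerate Gaussian. Let $N_z$ be its density, and set

$$p(z,\omega)=|S|\int_0^\infty r^{n+1}N_z(r\omega)\,dr.$$

In polar coordinates, $\mathbb E\big[|\Xi z|^2\psi(\Xi z/|\Xi z|)\big]=\int p(z,\omega)\psi(\omega)\,d\omega$. The function $p$ is smooth and is homogeneous of degree two in $z$. By compactness of the unit spheres,

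$$|\partial_z^i\nabla_\omega^j\,p(z,\omega)|\le M|z|^{2-i},\qquad0\le i,j\le2.\tag{2.1}$$

**Definition 2.** For $f\in L^2$, let $z_f(\omega)=(\omega,f(\omega))$, $c_f=c(z_f)$, and

$$T_f\psi(\omega)=\int p(z_f(\omega),\omega')\psi(\omega')\,d\omega',\qquad V_f=\sum_{t\ge0}(\gamma T_f)^tc_f.$$

Extended to $\mathbb R^n$ with homogeneity two, $V_f$ is the value function, and $C(f)=n\int V_f\,d\omega$. When $C(f)<\infty$ we also define

$$Q_f(z)=c(z)+\gamma\,\mathbb EV_f(\Xi z)=c(z)+\gamma\int p(z,\omega)V_f(\omega)\,d\omega,\qquad g_f=\partial_uQ_f(z_f).$$

**Lemma 1.** (*Policy Gradient Expression*) *For every $L$ there are $\delta,M>0$, independent of $\gamma$, such that the following hold whenever $C_\gamma(f)\le L$.*

*(a) If $\|f'-f\|\le\delta$ and $|\gamma'-\gamma|\le\delta$, then $C_{\gamma'}(f')\le M$.*

*(b) On the ball of radius $\delta$ around $f$, the cost is Fréchet differentiable, and $\nabla C$ is bounded by $M$ and $M$-Lipschitz.*

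*(c) $\nabla C(f)=\rho_fg_f$ for a function $\rho_f\ge n$ with $\|\rho_f\|_{C^2}\le M$. Moreover, $|\nabla Q_f(z)|\le M|z|$.*

*In particular, $C$ is continuous on the open set where it is finite, and its sublevel sets are closed in $L^2$.*

*Proof of Lemma 1.* Since $c(z)\ge|z|^2/M$, we have $\|z_f\|\le M$, and (2.1) gives $|T_f\psi|\le M\|\psi\|_{L^1}c_f$ pointwise. As $T_f$ preserves positivity, its powers satisfy, in the operator norm of $L^1(S)$,

$$\sum_{t\ge0}\|(\gamma T_f)^t\|\le1+M\sum_{t\ge0}\|(\gamma T_f)^tc_f\|_{L^1}\le1+ML=:M_1.$$

Let $E$ be an operator with $\|E\|\le1/(2M_1)$. Expanding the powers and grouping terms by the number of factors $E$ gives

$$\sum_{t\geq 0}\|(\gamma T_f+E)^t\|\le\sum_{i\ge0}M_1^{i+1}\|E\|^i\le2M_1.$$

Both $\partial_up$ and $\partial_uc$ are uniformly Lipschitz in $u$ and bounded by $M|z|$. By Cauchy–Schwarz, the maps $f\mapsto T_f$ and $f\mapsto c_f\in L^1$ are therefore differentiable on $L^2$, with Lipschitz derivatives. For small $\delta$ we may take $E=\gamma'T_{f'}-\gamma T_f$. Then (a) and (b) follow from $V_f=(I-\gamma T_f)^{-1}c_f$.

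The derivative of $V_f$ in a direction $h$ is $(I-\gamma T_f)^{-1}(g_f\cdot h)$. Hence $\nabla C(f)=\rho_fg_f$ with $\rho_f=n\sum_t(\gamma T_f^*)^t1$, and $n\le\rho_f\le nM_1$. This function solves

$$\rho_f=n+\gamma\int p(z_f(\omega'),\cdot)\,\rho_f(\omega')\,d\omega'.$$

The remaining bounds in (c) now follow from (2.1). □

The next lemma compares two policies along the same realization of the noise. It uses the convexity of $c$, but no convexity of $Q_f$.

**Lemma 2.** (*Cost Difference*) *Let $f,f'$ be smooth and of finite cost. Let $z_t,z_t'$ be their trajectories, driven by the same $x_0$ and the same matrices $\Xi_t$. Then*

$$C(f)-C(f')\le\mathbb E\sum_{t\ge0}\gamma^t\,\partial_uQ_f(z_t)\cdot\big(D\pi_f(x_t)x_t'-u_t'\big).\tag{2.2}$$

*Proof of Lemma 2.* We drop the subscript $f$. Since $V(x)=Q(x,\pi(x))$, the function $V$ is $C^1$ and its gradient grows linearly. Every term below is thus bounded by a multiple of $|z_t|^2+|z_t'|^2$, and all the series converge absolutely.

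Let $\xi_t=x_t-x_t'$ and $\zeta_t=z_t-z_t'$, so that $\xi_0=0$ and $\xi_{t+1}=\Xi_t\zeta_t$. Differentiate $Q(z)=c(z)+\gamma\mathbb EV(\Xi z)$ and use the independence of $\Xi_t$ from $(z_t,z'_t)$:

$$\mathbb E[\nabla Q(z_t)\cdot\zeta_t]=\mathbb E[\nabla c(z_t)\cdot\zeta_t]+\gamma\,\mathbb E[\nabla V(x_{t+1})\cdot\xi_{t+1}].$$

On the other hand, the chain rule and Euler's identity $D\pi(x)x=\pi(x)$ give

$$\begin{aligned}\nabla Q(z_t)\cdot\zeta_t-\nabla V(x_t)\cdot\xi_t&=\partial_uQ(z_t)\cdot\big(u_t-u_t'-D\pi(x_t)\xi_t\big)\\&=\partial_uQ(z_t)\cdot\big(D\pi(x_t)x_t'-u_t'\big).\end{aligned}$$

Take expectations and sum with weights $\gamma^t$. The terms containing $\nabla V$ telescope to zero, so the right side of (2.2) equals $\mathbb E\sum_t\gamma^t\nabla c(z_t)\cdot\zeta_t$. Convexity gives $\nabla c(z_t)\cdot\zeta_t\ge c(z_t)-c(z_t')$. □

**Definition 3.** For $v:S\to\mathbb R^n$ with tangential part $v_{\tan}$, and $f\in H^1$, let

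$$D_vf(\omega)=D\pi_f(\omega)v(\omega)=(v\cdot\omega)f+(v_{\tan}\cdot\nabla_S)f.$$

**Lemma 3.** (*Uniform Regularity*) *Fix $L$ and a smooth $f'$ of finite cost. There is $M$ such that the following hold for every smooth $f$ with $C(f)\le L$.*

*(a) The right side of (2.2) equals $\langle\nabla C(f),D_vf-w\rangle$ for some $v,w$ with $\|v\|_{C^2}+\|w\|_\infty+\operatorname{Lip}(w)\le M$.*

*(b) For every $v\in C^1$, we have $|\langle\nabla C(f),D_vf\rangle|\le M\|v\|_{C^1}$.*

What matters is that $M$ does not depend on any derivative of $f$.

*Proof of Lemma 3.* (a) Let $\omega_t=x_t/|x_t|$. By homogeneity, $\partial_uQ_f(z_t)=|x_t|g_f(\omega_t)$ and $D\pi_f(x_t)=D\pi_f(\omega_t)$. For $F=\mathrm{id}$ and $F=\pi_{f'}$, consider the vector measure on $S$

$$E\longmapsto\mathbb E\sum_{t\geq 0}\gamma^t|x_t|\,F(x_t')\,\mathbf 1\{\omega_t\in E\}.$$

If it has density $b_F$, then the claimed identity holds with $v=b_{\mathrm{id}}/\rho_f$ and $w=b_{\pi_{f'}}/\rho_f$. By Lemma 1(c), it suffices to bound these two densities.

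The term $t=0$ has density $nF(\omega)$. For the term $t+1$, condition on $(z_t,z_t')=(z,z')$. The conditional measure is positively homogeneous of degree one in each of $z$ and $z'$, so suppose that $|z|=|z'|=1$. Gaussian regression gives

$$\Xi z'=\Lambda\,\Xi z+e,$$

where $e$ is independent of $\Xi z$ and $\|\Lambda\|+\mathbb E|e|\le M$. The conditional measure therefore has density

$$\omega\longmapsto|S|\int_0^\infty r^n\,\mathbb E[F(r\Lambda\omega+e)]\,N_z(r\omega)\,dr.$$

This is bounded in $C^2$ when $F=\mathrm{id}$. It is bounded and Lipschitz when $F=\pi_{f'}$, because $\pi_{f'}$ is Lipschitz. Both bounds are uniform over unit vectors $z,z'$. Summing over $t$ multiplies them by at most

$$\mathbb E\sum_t\gamma^t|z_t||z_t'|\le M\sqrt{C(f)C(f')}.$$

(b) On $S$, the chain rule gives

$$g_f\cdot D_vf=2(v\cdot\omega)V_f+v_{\tan}\cdot\nabla_SV_f-v\cdot\partial_xQ_f(z_f).$$

Multiply by $\rho_f$ and integrate. After integration by parts, the middle term becomes $-\int V_f\operatorname{div}_S(\rho_fv_{\tan})\,d\omega$. The claim follows from $\|V_f\|_{L^1}\le L/n$ and Lemma 1(c). □

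**Theorem 1.** (*Finitely Many Descent Directions*) *Suppose that $C^*<\infty$. For all $L,\varepsilon>0$ there is a finite set $\mathcal P$ of pairs $(v,w)$ of polynomial maps such that*

$$C(f)-C^*\le\varepsilon+\max_{(v,w)\in\mathcal P}\langle\nabla C(f),D_vf-w\rangle\tag{2.3}$$

*for every $f\in H^1$ with $C(f)\le L$. In particular, every stationary point in $H^1$ is globally optimal.*

*Proof of Theorem 1.* By Lemma 1 and density, there is a smooth $f'$ with $C(f')\le C^*+\varepsilon/2$. Apply Lemmas 2 and 3 to all smooth $f$ with $C(f)\le L+1$.

By Arzelà–Ascoli, the resulting pairs $(v,w)$ form a precompact subset of $C^1\times C^0$. Polynomials are dense in that space, so this subset has finite nets of polynomial pairs with arbitrarily small mesh. By Lemmas 3(b) and 1(b), replacing $(v,w)$ by a nearest point of a fine enough net changes $\langle\nabla C(f),D_vf-w\rangle$ by at most $\varepsilon/2$.

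This proves (2.3) for smooth $f$ of cost at most $L+1$. Both sides are continuous in the $H^1$ norm, so the general case follows by approximation. □

### 2.2. Exact Gradient Descent Convergence.

From now on $\Theta$ is admissible. The operator $D_v$ differentiates, so it is unbounded for $\|\cdot\|_\Theta$ in general. On the functions that gradient descent produces, it loses only a logarithm.

**Lemma 4.** (*Logarithmic Bound*) *For every polynomial $v$ there is $M$ such that, for all $\psi\in L^2$ and $y=\Theta\psi$,*

$$\|D_vy\|_\Theta\le M\,(1+\|y\|_\Theta)\log(2+\|\psi\|).$$

*Proof of Lemma 4.* Let $d$ be the degree of $v$. If $Y$ is a homogeneous harmonic polynomial of degree $j$, then on $S$

$$D_vY=(1-j)(v\cdot\omega)Y+(v\cdot\nabla)Y.$$

Thus $D_v$ raises degrees by at most $d+1$. So does its $L^2$ adjoint $-D_v+2(v\cdot\omega)-\operatorname{div}_Sv_{\tan}$, since the last two terms are polynomials of degree at most $d+1$. Hence $D_vY$ only has components of degrees $j'$ with $|j'-j|\le d+1$. For these degrees, $\lambda_{j'}\ge\lambda_j/M$.

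We also have $\|D_vY\|\le M(1+j)\|Y\|$, because $\|\nabla_SY\|^2=j(j+n-2)\|Y\|^2$. Using $y_j=\lambda_j\psi_j$, we obtain for every $j_0\geq 0$

$$\|D_vy\|_\Theta^2\le M\sum_j(1+j)^2\frac{\|y_j\|^2}{\lambda_j}\le M(1+j_0)^2\|y\|_\Theta^2+M\|\psi\|^2\sup_{j>j_0}(1+j)^2\lambda_j.$$

Take $j_0$ to be a large multiple of $\log(2+\|\psi\|)$. The exponential decay of $\lambda_j$ then bounds the last term by a constant. □

**Theorem 2.** (*Global Convergence*) *Let $\Theta$ be admissible and $\gamma\in(0,1]$. For every $L$ there is $\alpha_0(L)>0$ with the following property. If $0<\alpha\le\alpha_0(L)$, $f_0\in H^1$ and $C(f_0)\le L$, then the costs of the iterates (1.1) are nonincreasing and*

$$\lim_{k\to\infty}C(f_k)=C^*.$$

*Proof of Theorem 2.* Take $\delta,M$ from Lemma 1 and set $\alpha_0=\min(\delta,1)/(M\|\Theta\|)$. Write

$$G_k=\nabla C(f_k),\qquad s_k=\|f_{k+1}-f_k\|_\Theta=\alpha\langle G_k,\Theta G_k\rangle^{1/2}.$$

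If $C(f_k)\le L$, then $\|f_{k+1}-f_k\|\le\delta$, and Lemma 1(b) gives

$$C(f_{k+1})\le C(f_k)-\alpha\langle G_k,\Theta G_k\rangle+\frac{M\alpha^2}2\|\Theta G_k\|^2\le C(f_k)-\frac{s_k^2}{2\alpha}.$$

By induction, the costs are nonincreasing, $\|G_k\|\le M$, and

$$\sum_ks_k^2<\infty.\tag{2.4}$$

For the rest of the proof, constants may depend on anything except $k$. Let $r_k=2+\sum_{i<k}s_i$ and $y_k=f_k-f_0$. Then $\|y_k\|_\Theta\le r_k$. Moreover, $y_k=\Theta\psi_k$ with $\psi_k=-\alpha\sum_{i<k}G_i$, so $\|\psi_k\|\le Mk$ and $f_k\in H^1$.

Suppose that $C(f_k)\ge C^*+3\varepsilon$ for some $\varepsilon>0$ and all $k$. Take $\mathcal P$ from Theorem 1. Choose a polynomial $\tilde f$ so close to $f_0$ in $H^1$ that

$$|\langle G_k,D_v(f_0-\tilde f)\rangle|\le\varepsilon\qquad\text{for all }k\text{ and all }(v,w)\in\mathcal P.$$

By (2.3), for each $k$ there is $(v,w)\in\mathcal P$ for which

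$$h_k=D_vy_k+(D_v\tilde f-w)$$

satisfies $\langle G_k,h_k\rangle\ge\varepsilon$. The term in parentheses is one of finitely many polynomials, so Lemma 4 gives $\|h_k\|_\Theta\le Mr_k\log(2+k)$. By Cauchy–Schwarz, $\langle G_k,h_k\rangle\le\alpha^{-1}s_k\|h_k\|_\Theta$. Therefore

$$s_k\ge\frac1{Mr_k\log(2+k)}.\tag{2.5}$$

We use (2.5) twice. First, it gives $r_{k+1}^2-r_k^2\ge2r_ks_k\ge1/(M\log(2+k))$, and so

$$r_k^2\ge4+\frac k{M\log(2+k)}.$$

Hence $r_k\to\infty$ and $\log(2+k)\le M\log r_k$. Second, inserting this last bound in (2.5) gives $s_k\ge1/(Mr_k\log r_k)$. Since $s_k=r_{k+1}-r_k$,

$$\sum_ks_k^2\ge\frac1M\sum_k\frac{r_{k+1}-r_k}{r_k\log r_k}\ge\frac1M\int_2^\infty\frac{dr}{r\log r}=\infty.$$

This contradicts (2.4). □

### 2.3. Quadratic Costs.

Let $c=x^\intercal Qx+u^\intercal Ru$, and suppose that some policy has finite cost. The optimal finite-horizon cost matrices increase with the horizon and have bounded trace. Their limit $P\succ0$ solves the Riccati equation, which we write as

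$$c(z)+\gamma\,\mathbb E\big[(\Xi z)^\intercal P\,\Xi z\big]=x^\intercal Px+(u-K^*x)^\intercal H(u-K^*x)\tag{2.6}$$

for a gain $K^*$ and a matrix $H\succeq R$. Set $f^*(\omega)=K^*\omega$.

**Theorem 3.** *For quadratic costs, the iterates of Theorem 2 converge to $f^*$ in $L^2$. Suppose in addition that $\|f_0\|_\Theta<\infty$, as holds for every linear or polynomial $f_0$. Then*

$$C(f_k)-C^*=o(1/k),\qquad f_k\to f^*\ \text{ in }C^r(S)\text{ for every }r.$$

*Proof of Theorem 3.* Let $V^*(x)=x^\intercal Px$, and let $Q^*$ denote the left side of (2.6). With $e=f-f^*$, equation (2.6) reads

$$c_f+\gamma T_fV^*=V^*+e^\intercal He.$$

Iterating this at $f=f^*$ gives $V_{f^*}\le V^*$. For any $f$ of finite cost it gives $V_f-V^*=(I-\gamma T_f)^{-1}(e^\intercal He)\ge0$. Thus $f^*$ is optimal, and

$$\Delta:=C(f)-C^*=n\|V_f-V^*\|_{L^1}=\int\rho_f\,e^\intercal He\,d\omega\ge\|e\|^2/M.$$

This proves the first claim.

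Next, $\partial_uQ^*(z_f)=2He$, and (2.1) gives $|\partial_u(Q_f-Q^*)(z)|\le M\Delta|z|$. On $\{C\le L\}$ it follows that

$$\langle\nabla C(f),e\rangle\ge2\Delta-M\Delta\|e\|\ge2\Delta-M\Delta^{3/2}.$$

By Theorem 2, $\langle G_k,e_k\rangle\ge\Delta_k$ for all large $k$. For these $k$,

$$\|e_{k+1}\|_\Theta^2=\|e_k\|_\Theta^2-2\alpha\langle G_k,e_k\rangle+s_k^2\le\|e_k\|_\Theta^2-2\alpha\Delta_k+s_k^2.$$

By (2.4), $\|e_k\|_\Theta$ is bounded and $\sum_k\Delta_k<\infty$. As $\Delta_k$ is nonincreasing, $\Delta_k=o(1/k)$. Finally, $\|\cdot\|_\Theta$ dominates every Sobolev norm. Interpolation with $\|e_k\|\to0$ gives convergence in every $C^r$. □

**Corollary 4.** (*The Noiseless LQR*) *Let $(A,B)$ be controllable. Let $P_0,K_0$ be the Riccati matrix and optimal gain of the noiseless $\gamma$-discounted LQR. Take*

$$\Xi_t=[A\ B]+\sigma\,\Gamma_t\operatorname{diag}(Q,R)^{1/2},$$

*where $\Gamma_t$ has independent standard normal entries and $0<\gamma\sigma^2\operatorname{Tr}P_0<1$. Then $C^*<\infty$, and the limit in Theorem 3 is exactly $K^*=K_0$.*

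*Proof of Corollary 4.* For this noise, the left side of (2.6) equals

$$(1+\gamma\sigma^2\operatorname{Tr}P)\,c(z)+\gamma(Ax+Bu)^\intercal P(Ax+Bu).$$

Take $P=\beta P_0$ with $\beta=(1-\gamma\sigma^2\operatorname{Tr}P_0)^{-1}$. Then $1+\gamma\sigma^2\operatorname{Tr}P=\beta$, so the expression is $\beta$ times its noiseless counterpart. Hence (2.6) holds with gain $K_0$. The proof of Theorem 3 derives finiteness and optimality from (2.6) and $P\succ0$ alone. □

## 3. CONVERGENCE FOR NEURAL NETWORKS

Let $\Phi$ be the standard normal distribution function, and fix any $\kappa>0$. We consider the activations

$$\varphi(y)=y\,\Phi(y/\kappa)\qquad\text{and}\qquad\varphi(y)=2\Phi(y/\kappa)-1.\tag{3.1}$$

The first is the GELU when $\kappa=1$, and is uniformly within $O(\kappa)$ of the ReLU. The second is the error-function sigmoid.

For centered jointly Gaussian $U,U'$ with variance $s$ and covariance $q$, let $\Psi_s(q)=\mathbb E[\varphi(U)\varphi(U')]$. Consider a fully connected network with $\ell-1$ hidden layers, with weights and biases of unit variance in the parameterization of [15]. Its tangent kernel $\Theta_\ell$ is given by $\Sigma_1(\tau)=\Theta_1(\tau)=1+\tau$ and

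$$\Sigma_{\ell+1}=1+\Psi_{s_\ell}(\Sigma_\ell),\qquad\Theta_{\ell+1}=\Sigma_{\ell+1}+\Theta_\ell\,\Psi_{s_\ell}'(\Sigma_\ell),\qquad s_\ell=\Sigma_\ell(1).$$

Let $\mathcal K$ be the set of power series $\sum_i\beta_i\tau^i$ with radius of convergence greater than one, all $\beta_i>0$, and $\inf_i\beta_{i+1}/\beta_i>0$.

**Lemma 5.** *Every kernel in $\mathcal K$ is admissible.*

*Proof of Lemma 5.* Let $P_j$ be the Legendre polynomials of $S$, normalized by $P_j(1)=1$. We use two facts from [3, Chapter 2]. By the Funk–Hecke formula, the kernel $\tau^i$ has eigenvalues $\mu_{ij}=\int\omega_1^iP_j(\omega_1)\,d\omega$. The three-term recurrence is

$$\tau P_j=q_jP_{j+1}+(1-q_j)P_{j-1},\qquad q_0=1,\quad q_j=\frac{j+n-2}{2j+n-2}\quad(j\ge1).$$

Thus $\mu_{0j}=\mathbf 1\{j=0\}$ and $\mu_{i+1,j}=q_j\mu_{i,j+1}+(1-q_j)\mu_{i,j-1}$. By induction, $0\le\mu_{ij}\le1$, $\mu_{ij}=0$ for $i<j$, and $\mu_{jj}>0$. So $\lambda_j=\sum_i\beta_i\mu_{ij}$ is positive and at most $\sum_{i\ge j}\beta_i$, which decays exponentially. Furthermore,

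$$\lambda_j\ge\sum_i\beta_{i+1}\mu_{i+1,j}\ge\frac1M\big(q_j\lambda_{j+1}+(1-q_j)\lambda_{j-1}\big).$$

Both ratio bounds follow, since $q_j\ge1/2$ for all $j$ and $1-q_j\ge1/n$ for $j\ge1$. □

**Lemma 6.** *For the activations (3.1), $\Theta_\ell\in\mathcal K$ for every $\ell\ge2$.*

*Proof of Lemma 6.* Let $\bar\varphi(y)=\mathbb E\varphi(y+U)$. Mehler's formula gives $\Psi_s(q)=\sum_l\eta_lq^l$ with $\eta_l=\bar\varphi^{(l)}(0)^2/l!$.

Put $s'=s+\kappa^2$, and let $\nu$ be the density of $N(0,s')$. Its odd derivatives vanish at $0$, and $\nu^{(l)}(0)=-(l-1)\nu^{(l-2)}(0)/s'$. For the sigmoid, $\bar\varphi'=2\nu$. For the GELU, Gaussian integration by parts gives $\bar\varphi(y)=y\Phi(y/\sqrt{s'})+s\nu(y)$, and so

$$\bar\varphi^{(l)}(0)=\frac{l\kappa^2+s}{s'}\,\nu^{(l-2)}(0),\qquad l\ge2.$$

In both cases, the coefficients $\eta_l$ with $l\ge2$ are nonzero exactly for one parity of $l$. Along that parity, $\eta_{l+2}/\eta_l\to(s')^{-2}$. Hence $\Psi_s$ has radius of convergence $s'>s$, and $\eta_{l+2}\ge\eta_l/M$ for $l\ge2$.

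Take $s=s_1=2$ and $Y(\tau)=\sum_{l\ge2}\eta_l(1+\tau)^l$. This series in $\tau$ has positive coefficients and converges for $|\tau|<1+\kappa^2$. Coefficient by coefficient,

$$Y\ge(1+\tau)^2Y/M\ge\tau Y/M.$$

So $Y\in\mathcal K$. The same argument applies with $(1+l)\eta_l$ in place of $\eta_l$. Adding a polynomial with nonnegative coefficients preserves $\mathcal K$, and therefore $\Sigma_2,\Theta_2\in\mathcal K$.

The set $\mathcal K$ is closed under sums. It is also closed under multiplication by a series with nonnegative coefficients, positive constant term and radius greater than one. If $\Sigma_\ell\in\mathcal K$, then

$$\Psi_{s_\ell}'(\Sigma_\ell)\qquad\text{and}\qquad\frac{\Psi_{s_\ell}(\Sigma_\ell)-\Psi_{s_\ell}(0)}{\Sigma_\ell}$$

are such series, because $\Sigma_\ell(1)=s_\ell$ lies strictly inside the disc of convergence of $\Psi_{s_\ell}$. Induction on $\ell$ completes the proof. □

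Theorems 2 and 3 therefore hold for infinitely wide networks of every depth. We now turn to finite width, with one hidden layer:

$$f_\vartheta(\omega)=f^0(\omega)+b_0+\frac1{\sqrt W}\sum_{i=1}^Wa_i\,\varphi(w_i\cdot\omega+b_i).$$

Here $f^0\in H^1$ is a fixed base policy, possibly zero. Initially $b_0=0$, and the triples $(a_i,w_i,b_i)\in\mathbb R^m\times\mathbb R^n\times\mathbb R$ are independent standard Gaussians. We also allow the initialization in independent pairs $(\pm a_i,w_i,b_i)$, for which $f_{\vartheta_0}=f^0$. All weights are trained by

$$\vartheta_{k+1}=\vartheta_k-\alpha\nabla_\vartheta C(f_{\vartheta_k}).\tag{3.2}$$

A run that meets a policy of infinite cost is assigned infinite final cost.

A random network may have infinite cost from the start. In that case we use a version of the $\gamma$-iteration of [1]. Its only role is to keep the cost finite.

**Algorithm 1** Neural Policy Gradient from a Random Network

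> **Input:** initial weights, target discount $\gamma$, first discount $\gamma_1\le\gamma$, increment $\delta$, step-sizes $\alpha_i$, iteration counts $N_i$.
>
> **for** $i=1,2,\dots$ **do**
>
> &emsp;Run $N_i$ steps of (3.2) on $C_{\gamma_i}$ with step-size $\alpha_i$.
>
> &emsp;If $\gamma_i=\gamma$, return the current weights $\hat\vartheta$.
>
> &emsp;$\gamma_{i+1}\leftarrow\min(\gamma_i+\delta,\gamma)$
>
> **end for**

**Theorem 5.** *Suppose that $C_\gamma^*<\infty$, and let $\varepsilon>0$.*

*(a) For every $L$ and every $0<\alpha\le\alpha_0(L)$, there is $N$ such that the iterates (3.2) satisfy*

$$\limsup_{W\to\infty}\ \mathbb P\big(C(f_{\vartheta_0})\le L\ \text{ and }\ C(f_{\vartheta_N})>C^*+\varepsilon\big)\le\varepsilon.$$

*(b) There are deterministic $\gamma_1,\delta,\alpha_i,N_i$, independent of $W$, for which Algorithm 1 satisfies*

$$\limsup_{W\to\infty}\ \mathbb P\big(C_\gamma(f_{\hat\vartheta})>C_\gamma^*+\varepsilon\big)\le\varepsilon.$$

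*Proof of Theorem 5.* We first make Theorem 2 uniform in the initial policy, for $\Theta=\Theta_2$. By Rellich's theorem and Lemma 1, the set

$$\mathcal S(L,R_0)=\{f:\ C(f)\le L,\ \|f\|_{H^1}\le R_0\}$$

is compact in $L^2$. On this set the functions $f_0\mapsto C(f_k)$ are continuous and decrease to the constant $C^*$. By Dini's theorem, a single $N$ gives $C(f_N)\le C^*+\varepsilon/2$ for all $f_0\in\mathcal S(L,R_0)$. The resulting $f_N$ are bounded in $H^1$, since $\Theta:L^2\to H^1$ is bounded.

The neurons are independent and centered, or cancel in pairs. So $\mathbb E\|f_{\vartheta_0}\|_{H^1}^2$ is bounded in $W$. Fix $R_0$ such that $\|f_{\vartheta_0}\|_{H^1}\le R_0$ with probability at least $1-\varepsilon$.

Next we compare (3.2) with (1.1). Let $J(\vartheta)$ be the Jacobian of $\vartheta\mapsto f_\vartheta\in L^2$. The law of large numbers in Hilbert–Schmidt norm gives $J(\vartheta_0)J(\vartheta_0)^*\to\Theta_2$ in probability. Since $\varphi'$ and $\varphi''$ are bounded, estimating each neuron separately gives

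$$\|J(\vartheta)-J(\vartheta_0)\|\le M\,\frac{1+\max_i|a_i|}{\sqrt W}\,|\vartheta-\vartheta_0|,$$

where the $a_i$ are the initial weights. The prefactor tends to zero in probability.

Work on the event $f_{\vartheta_0}\in\mathcal S(L,R_0)$, and start (1.1) at $f_0=f_{\vartheta_0}$. We claim that, for each fixed $k$, $|\vartheta_k-\vartheta_0|$ is bounded in probability and $\|f_{\vartheta_k}-f_k\|\to0$ in probability.

Assume this for $k$. By Lemma 1(b), with probability tending to one $\nabla C(f_{\vartheta_k})$ exists and is bounded by $M$, and its distance to $\nabla C(f_k)$ tends to zero in probability. The next step in $\vartheta$ is then bounded in probability. With $\bar J$ the average of $J$ along that step,

$$f_{\vartheta_{k+1}}=f_{\vartheta_k}-\alpha\,\bar J\,J(\vartheta_k)^*\nabla C(f_{\vartheta_k}),$$

and $\bar JJ(\vartheta_k)^*\to\Theta_2$ in probability. This proves the claim for $k+1$. Part (a) follows by taking $k=N$.

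For (b), note that $\|T_f\|$ and $\|c_f\|_{L^1}$ are bounded on $\{\|f\|_{H^1}\le R_0\}$. Hence $C_{\gamma_1}$ is bounded on that set when $\gamma_1$ is small. Take $\delta$ from Lemma 1 with $L=C_\gamma^*+1$.

Suppose that, at infinite width, the policies entering stage $i$ are bounded in $H^1$ and have bounded cost $C_{\gamma_i}$. The first paragraph provides $\alpha_i,N_i$ such that the outgoing policies are bounded in $H^1$ and satisfy

$$C_{\gamma_i}\le C_{\gamma_i}^*+\min(1,\varepsilon/2)\le L.$$

By Lemma 1(a), they have bounded cost $C_{\gamma_{i+1}}$. This defines a finite schedule that succeeds at infinite width. The comparison above applies to it step by step. □

## 4. COUNTEREXAMPLE

Theorem 1 might suggest that Theorem 2 follows from a gradient domination inequality, as it does for linear policies. The following example rules this out.

**Theorem 6.** *For every $\ell\ge2$ there is a controllable undiscounted LQR with $n=m=2$ that has a piecewise constant $\bar f$ of finite cost with*

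$$\nabla C(\bar f)=0\qquad\text{and}\qquad C(\bar f)\ge\ell^2C^*.$$

*Proof of Theorem 6.* Take $A=0$, $B=I/\sigma$, $Q=R=I$ and $\Xi_t=[A\ B]+\sigma\Gamma_t$, with $\sigma$ small. From a unit state and an action $u$, the next state is distributed as

$$u/\sigma+\sigma\sqrt{1+|u|^2}\,Z,\qquad Z\sim N(0,I_2).$$

In particular, $Q_f(\omega,u)$ does not depend on $\omega\in S$. Let

$$E=\{\omega:|\omega_2|>\sigma|\omega_1|/\ell\},\qquad f^s=(\sigma s\,\mathbf 1_E,\,0).$$

The operator $T_{f^s}$ preserves the functions that are constant on $E$ and on its complement, and acts on them as a positive $2\times2$ matrix. By Perron–Frobenius, $C(f^s)$ is finite exactly when this matrix has spectral radius less than one.

Fix $s>0$ and let $\sigma\to0$. The row of the matrix that belongs to $S\setminus E$ has sum $2\sigma^2$. The other row stays bounded, and by dominated convergence its diagonal entry tends to

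$$\chi(s)=s^2\,\mathbb P(|Z_2|>s/\ell).$$

So the spectral radius tends to $\chi(s)$. Now $\chi(\ell)\ge4\,\mathbb P(|Z_2|>1)>1$, whereas $\chi(s_1)<1$ for some large $s_1>\ell$. For small $\sigma$ we thus have $C(f^\ell)=\infty$ and $C(f^{s_1})<\infty$.

The function $s\mapsto C(f^s)$ has closed sublevel sets and tends to infinity with $s$. It therefore attains its minimum over $[\ell,\infty)$ at some $\bar s>\ell$. Let $\bar f=f^{\bar s}$. By Lemma 1(c), the vanishing of the derivative in $s$ means that $\partial_{u_1}Q_{\bar f}=0$ at $u=(\sigma\bar s,0)$.

The set $E$ is invariant under both coordinate reflections, so $Q_{\bar f}$ is even in $u_1$ and in $u_2$. Hence $\partial_uQ_{\bar f}$ vanishes both at $(\sigma\bar s,0)$ and at $0$. This gives $\nabla C(\bar f)=0$.

Finally, the first two time steps give $V_{\bar f}\ge1+\ell^2$ on $E$, and the measure of $E$ tends to one as $\sigma\to0$. Since $C(\bar f)=2\int V_{\bar f}\,d\omega$ and $C^*\le C(0)=2/(1-2\sigma^2)$, the bound on the cost follows for small $\sigma$. □

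**Remark 4.1.** *Approximate $\bar f$ in $L^2$ by smooth policies. By Lemma 1, their gradients tend to zero while their costs tend to $C(\bar f)$. So gradient domination fails even among smooth policies in a fixed sublevel set. By continuity of (1.1), these policies also produce arbitrarily long plateaus. The number of iterations in Theorem 2 therefore cannot be bounded in terms of the initial cost alone, and the hypothesis $f_0\in H^1$ cannot be replaced by boundedness.*

## 5. DISCUSSION AND CONCLUSION

For linear systems with convex costs, wide networks with the activations (3.1) need no modification of policy gradient to reach the global optimum. Convexity along trajectories supplies a descent direction at every suboptimal policy in $H^1$. The exponential spectrum of the kernel keeps that direction within reach of gradient descent. A homotopy in the discount factor is needed only when the initial cost is infinite.

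**Future Work.** The results have three main limitations.

*The Exact ReLU.* We cover GELU smoothings arbitrarily close to the ReLU, but not the ReLU itself. Its tangent kernel has polynomially decaying eigenvalues [6]. The logarithm in Lemma 4 then becomes a power, and the final integral in the proof of Theorem 2 converges.

*Other Noise Models.* Nondegenerate multiplicative noise is what gives (2.1), and our constants deteriorate as the noise vanishes. We do not treat additive noise or training without noise. In the latter case, the cost of a nonlinear policy need not be differentiable [23].

*Quantitative Bounds.* We use exact gradients. We give no explicit bound on the width, or on the time before the rate of Theorem 3 takes effect. By Remark 4.1, a bound on that time must use more about the initial policy than its cost.
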